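# A Short Proof of the Cubic Convergence of a Two-Step Levenberg-Marquardt type Method for Weighted Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step Levenberg-Marquardt type method (TS-LMM) for the weighted linear complementarity problem is known to have a cubic rate whenever its iterates converge to a solution at which a local error bound holds. The existing proof depends on singular value decompositions of two Jacobians, on matrix perturbation theory and on several estimates for projected residuals. This paper gives a self-contained proof which needs none of them and covers every regularization exponent $\delta\in[1,2]$. The proof consists of one elementary lemma, applied once to each of the two steps. Short proofs are also given that the Jacobian is locally Lipschitz continuous and that every accumulation point of the iterates is stationary for the merit function.

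**Keywords:** Weighted linear complementarity problems; Levenberg-Marquardt method; Local error bound; Cubic convergence

## 1 Introduction

Let $P,Q\in\mathbb R^{(n+m)\times n}$, $R\in\mathbb R^{(n+m)\times m}$, $q\in\mathbb R^{n+m}$ and a nonnegative weight $w\in\mathbb R^n$ be given. Potra's weighted linear complementarity problem (WLCP) [8] asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$\text{(WLCP)}\qquad x\ge0,\quad s\ge0,\quad Px+Qs+Ry=q,\quad x_is_i=w_i\quad(i=1,\dots,n).\tag{1.1}$$

Economic equilibrium models, such as the Fisher market, can be put in this form.

Tang and Zhou [9] turned weighted complementarity problems into smooth equations $F(z)=0$ and solved these by a Levenberg-Marquardt (LM) method. The paper [11] combines their reformulation with Fan's modified LM iteration [3, 5], in which two steps share one matrix. Its main result, [11, Theorem 4.1], says that the resulting algorithm TS-LMM has a cubic rate if its iterates converge to a solution near which $\|F\|$ provides an error bound and the Jacobian $J$ is Lipschitz continuous. That solution may be singular and nonisolated.

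The proofs of cubic or higher LM rates under an error bound that we know [3, 4, 5, 11] follow the singular value technique of Fan and Yuan [6]. In [11], the Jacobian is decomposed both at the iterate and at the nearest solution, and the singular values are compared by perturbation theory. The nonzero singular values at nearby solutions must stay away from zero, which is a constant rank property (see [2]). Four estimates for projections of the residuals onto singular subspaces are then quoted from [3], as is the final passage to the rate of the iterates.

For the classical one-step method there are arguments without decompositions, and we borrow two of their ideas. Yamashita and Fukushima [10] bound the LM step by comparing it, in the LM subproblem, with the step to a nearest solution. Fischer [7] transfers the error bound from $F$ to $J^TF$. The earlier argument closest to ours is that of Ahookhosh, Aragón Artacho, Fleming and Vuong [1, Propositions 2 and 4], who combine both ideas to obtain the rate of a one-step method. Those estimates use the Jacobian at the point where the step starts, so they do not cover the second step of TS-LMM.

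Our observation is that both ideas still work with the old Jacobian $J(z_k)$ at any point $u$ within distance $O(\|F(z_k)\|)$ of the iterate $z_k$, provided that $u$ is compared with *its own* nearest solution. A step from such a point then multiplies the residual norm by $O(\|F(z_k)\|)$ (Lemma 4.1). The two steps therefore need no separate analysis, and using the lemma twice gives the cubic rate. The only tools are the mean value inequality, the Cauchy-Schwarz inequality and the minimizing property of the LM step. No result from the references is used in the proofs.

Sect. 2 recalls the reformulation of the WLCP, and Sect. 3 recalls the algorithm and proves its global convergence. The cubic rate is proved in Sect. 4, independently of the global convergence theorem. Sect. 5 concludes. All vector norms are Euclidean, and matrix norms are the induced ones.

## 2 A weighted complementarity function

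For $\tau\in[0,4)$ and $c\ge0$, the function of Tang and Zhou [9] is

$$\phi_\tau^c(a,b):=(a+b)^3-\big(a^2+b^2+(\tau-2)ab+(4-\tau)c\big)^{3/2},\qquad(a,b)\in\mathbb R^2.\tag{2.1}$$

Write $z:=(x,s,y)$ and

$$F(z):=\begin{pmatrix}Px+Qs+Ry-q\\ \phi_\tau^{w_1}(x_1,s_1)\\ \vdots\\ \phi_\tau^{w_n}(x_n,s_n)\end{pmatrix}.\tag{2.2}$$

The following facts come from [9] and [11]. In [11] the Lipschitz property is stated for $\tau>0$ only.

**Theorem 2.1** *Let $\tau\in[0,4)$. The zeros of $F$ are exactly the solutions of (1.1). Moreover, $F$ is continuously differentiable, and its Jacobian $J$ is Lipschitz continuous on bounded sets.*

*Proof* Completing the square as in [11], we have $\phi_\tau^c(a,b)=(a+b)^3-\|G(a,b)\|^3$ with the affine map

$$G(a,b):=\Big(a+(\tau/2-1)b,\ \sqrt{\tau(1-\tau/4)}\,b,\ \sqrt{(4-\tau)c}\Big).$$

Since $(a+b)^2-\|G(a,b)\|^2=(4-\tau)(ab-c)$, the function vanishes exactly when $a+b\ge0$ and $ab=c$. As $c\ge0$, this is equivalent to $a,b\ge0$ and $ab=c$.

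The function $v\mapsto\|v\|^3$ has gradient $3\|v\|v$ everywhere, and

$$\big\|\,\|u\|u-\|v\|v\,\big\|\le(\|u\|+\|v\|)\,\|u-v\|.$$

The second assertion now follows from the chain rule. □

## 3 The two-step Levenberg-Marquardt type method

The algorithm of [11] is stated below. We write $J_k:=J(z_k)$ and $r_k:=\|F(z_k)\|$. The exponent $\delta_k$ may be fixed or may vary with $k$.

**Algorithm TS-LMM:** Fix $\mu>0$, $\theta,\rho,\sigma\in(0,1)$ and $z_0\in\mathbb R^{2n+m}$. Start with $k=0$.

**Step 1:** Terminate if $J_k^TF(z_k)=0$.

**Step 2:** Take $\delta_k\in[1,2]$ and compute

$$\lambda_k:=\mu r_k^{\delta_k},\tag{3.1}$$

$$\bar d_k:=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(z_k),\qquad t_k:=z_k+\bar d_k,\tag{3.2}$$

$$\hat d_k:=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(t_k).\tag{3.3}$$

**Step 3:** Accept $z_{k+1}:=t_k+\hat d_k$ if

$$\|F(t_k+\hat d_k)\|\le\theta r_k.\tag{3.4}$$

If this test fails, put $z_{k+1}:=z_k+\rho^{l_k}\bar d_k$, with $l_k$ the least integer $l\ge0$ for which

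$$\|F(z_k+\rho^l\bar d_k)\|^2\le r_k^2+\sigma\rho^lg_k,\qquad\text{where }g_k:=F(z_k)^TJ_k\bar d_k.\tag{3.5}$$

**Step 4:** Increase $k$ by one and return to Step 1.

**Remark 3.1** If $J_k^TF(z_k)\ne0$, then $r_k>0$ and $\lambda_k>0$. Hence the matrix in (3.2) is positive definite and $g_k<0$. The derivative of $\alpha\mapsto\|F(z_k+\alpha\bar d_k)\|^2$ at $0$ is $2g_k<\sigma g_k$, so $l_k$ exists. Both branches of Step 3 give $r_{k+1}<r_k$.

As in [11], we consider from now on a run that does not terminate. Let $\psi:=\frac12\|F\|^2$ be the merit function, so that $\nabla\psi=J^TF$. The next result is [11, Theorem 3.1], which we prove by a standard continuity argument for the Armijo rule.

**Theorem 3.1** *If $z^*$ is an accumulation point of the iterates of Algorithm TS-LMM, then $\nabla\psi(z^*)=0$.*

*Proof* Suppose that $\nabla\psi(z^*)\neq0$. Then $r_k$ decreases to $\|F(z^*)\|>0$, so (3.4) fails for all large $k$. Choose a subsequence along which $z_k\to z^*$ and $\delta_k$ converges. Along it $\lambda_k$ has a positive limit, so (3.2) gives $\bar d_k\to d^*$ and $g_k\to g^*:=\nabla\psi(z^*)^Td^*<0$.

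As in Remark 3.1, some integer $l\geq0$ satisfies

$$\|F(z^*+\rho^ld^*)\|^2<\|F(z^*)\|^2+\sigma\rho^lg^*.$$

By continuity, (3.5) holds with this $l$ for all large $k$ in the subsequence. For these $k$ we have $l_k\le l$, and hence $r_{k+1}^2-r_k^2\le\sigma\rho^lg_k$. In the limit $0\le\sigma\rho^lg^*$, a contradiction. □

## 4 Cubic convergence rate

Let $Z$ be the set of zeros of $F$. Our hypotheses are those of [11, Sect. 4]: the iterates converge to a point $z^*\in Z$, and the following holds.

**Assumption A** There are constants $\kappa,M>0$ and a ball $N$ of positive radius centered at $z^*$ such that

$$\text{(a)}\qquad\kappa\operatorname{dist}(u,Z)\le\|F(u)\|\qquad\forall u\in N,\tag{4.1}$$

$$\text{(b)}\qquad\|J(u)-J(v)\|\le M\|u-v\|\qquad\forall u,v\in N.\tag{4.2}$$

For the WLCP, part (b) is automatic by Theorem 2.1.

For vectors or scalars $a_k$ and numbers $b_k\ge0$, the notation $a_k=O(b_k)$ means that $\|a_k\|\le Cb_k$ for all large $k$, with $C$ independent of $k$. Since $z_k\to z^*$, the matrices $J_k$ are bounded and $r_k\to0$. Thus, for large $k$,

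$$\mu r_k^2\le\lambda_k\le\mu r_k.\tag{4.3}$$

Call a sequence $u_k$ *nearby* if $u_k-z_k=O(r_k)$. If $u_k$ and $v_k$ are nearby, the segment joining them lies within distance $O(r_k)$ of $z_k$, and so in $N$ for large $k$. By (4.2) and the mean value inequality,

$$F(v_k)=F(u_k)+J_k(v_k-u_k)+O(r_k\|v_k-u_k\|).\tag{4.4}$$

For each point $u$, choose a point $\bar u$ of the closed set $Z$ nearest to $u$. Let $u_k$ be nearby. Then (4.4) for the pair $z_k,u_k$ gives $F(u_k)=O(r_k)$, so $\bar u_k$ is also nearby by (4.1). Hence (4.1), and (4.4) for the pair $\bar u_k,u_k$, show that every nearby sequence satisfies

$$u_k-\bar u_k=O(\|F(u_k)\|),\qquad F(u_k)=J_k(u_k-\bar u_k)+O(r_k\|F(u_k)\|).\tag{4.5}$$

**Lemma 4.1** *Suppose that $z_k\to z^*\in Z$ and that Assumption A holds. Let $u_k$ be nearby, and let $d_k:=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(u_k)$. Then*

$$d_k=O(\|F(u_k)\|)\qquad\text{and}\qquad F(u_k+d_k)=O(r_k\|F(u_k)\|).$$

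*Proof* The vector $d_k$ minimizes $\|F(u_k)+J_kd\|^2+\lambda_k\|d\|^2$ over all $d$. Comparing it with $d=\bar u_k-u_k$, and using (4.5) and $\lambda_k\ge\mu r_k^2$, we get

$$\|d_k\|^2\le\frac{\|F(u_k)-J_k(u_k-\bar u_k)\|^2}{\lambda_k}+\|u_k-\bar u_k\|^2=O(\|F(u_k)\|^2).$$

This is the first estimate. Since $F(u_k)=O(r_k)$, it shows that $v_k:=u_k+d_k$ is nearby.

The definition of $d_k$ says that $J_k^T(F(u_k)+J_kd_k)=-\lambda_kd_k$. Multiplying (4.4) by $J_k^T$ and using $\lambda_k\le\mu r_k$, we obtain

$$J_k^TF(v_k)=-\lambda_kd_k+O(r_k\|d_k\|)=O(r_k\|F(u_k)\|).\tag{4.6}$$

Now apply (4.5) to $v_k$ and take the inner product of its second relation with $F(v_k)$. By (4.6), there is a constant $C$ such that, for large $k$,

$$\begin{aligned}\|F(v_k)\|^2&=(v_k-\bar v_k)^TJ_k^TF(v_k)+O(r_k\|F(v_k)\|^2)\\&\le Cr_k\|F(v_k)\|\,\big(\|F(u_k)\|+\|F(v_k)\|\big).\end{aligned}$$

Once $Cr_k\le1/2$, this yields $\|F(v_k)\|\le2Cr_k\|F(u_k)\|$. □

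**Theorem 4.1** *Suppose that the iterates of Algorithm TS-LMM converge to $z^*\in Z$ and that Assumption A holds. Then $z_{k+1}=z_k+\bar d_k+\hat d_k$ for all large $k$, and*

$$\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^3).$$

*Proof* Lemma 4.1 with $u_k=z_k$ gives $\bar d_k=O(r_k)$ and $F(t_k)=O(r_k^2)$. So $t_k$ is nearby, and Lemma 4.1 with $u_k=t_k$ gives $\hat d_k=O(r_k^2)$ and $F(t_k+\hat d_k)=O(r_k^3)$. Therefore the test (3.4) is passed for all large $k$, and for these $k$

$$r_{k+1}\le\theta r_k,\qquad z_{k+1}-z_k=O(r_k),\qquad r_{k+1}=O(r_k^3).\tag{4.7}$$

Summing a geometric series, we find

$$\|z_{k+1}-z^*\|\le\sum_{j>k}\|z_{j+1}-z_j\|=O\Big(\sum_{j>k}r_j\Big)=O(r_{k+1})=O(r_k^3).$$

Finally, $r_k=\|F(z_k)-F(z^*)\|=O(\|z_k-z^*\|)$ because $F$ is differentiable at $z^*$. □

This proves the main theorem of [11]. We close the section with two by-products.

**Corollary 4.1** *Let $z^*\in Z$ be an accumulation point of the iterates at which Assumption A holds. Then $z_k\to z^*$, so the conclusions of Theorem 4.1 hold.*

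*Proof* The derivation of (4.7) involves one iteration at a time, so it is valid along every subsequence tending to $z^*$. Hence there is a positive integer $K$ such that

$$\|z_k-z^*\|\le1/K\quad\Longrightarrow\quad r_{k+1}\le\theta r_k\ \text{ and }\ \|z_{k+1}-z_k\|\le Kr_k.$$

Indeed, otherwise we could pick a violating index for each $K$. These indices tend to infinity because no iterate equals $z^*$, and they contradict (4.7).

Put $\eta_k:=\|z_k-z^*\|+Kr_k/(1-\theta)$. The implication shows that $\eta_{k+1}\le\eta_k$ whenever $\eta_k\le1/K$. Since $\liminf\eta_k=0$, we conclude that $\eta_k\to0$. □

**Remark 4.1** Suppose that Step 2 makes a fixed number $p\ge1$ of successive steps with the same matrix, and that (3.4) tests the last point. Under the hypotheses of Theorem 4.1, Lemma 4.1 and induction show that the point reached after $i$ steps is nearby and has residual $O(r_k^{i+1})$. The proof of Theorem 4.1 then gives order $p+1$. This is the order that Fan [4] obtained for the Shamanskii-like LM method.

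## 5 Conclusions

For iterates converging to a solution with a local error bound, we derived the cubic rate of TS-LMM from a single estimate for an LM step with a frozen matrix. The proof also shows the role of each end of the range $\delta\in[1,2]$. The bound $\lambda_k\ge\mu r_k^2$ keeps the step short, while $\lambda_k\le\mu r_k$ keeps the regularization term in (4.6) within the bound on the linearization error. Sect. 4 makes no use of the special form (2.2), so it applies to any continuously differentiable map between Euclidean spaces that satisfies Assumption A. The algorithm itself is unchanged, and we refer to [11] for numerical experiments.
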